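# Equilibrium Problems under φ-Quasimonotonicity and Weak Compactness. Existence and the Quadratic Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ait Mansour, Elakri and Laghdir solved φ-quasimonotone equilibrium problems that are coercive with respect to a norm compact set. They allow a weakly compact set only if the relaxed Minty sets satisfy a weak closedness condition. We remove that condition when φ is *negligible*. This pointwise property holds, for instance, if the bifunction is convex or strongly quasiconvex in its second variable and $\varphi(x,y)=o(\|y-x\|^2)$.

Our main theorem concerns separable closed convex subsets of Banach spaces, and bifunctions that vanish on the diagonal and are continuous and semistrictly quasiconvex in the second variable. Besides coercivity, it needs only norm closed Minty sets and the upper sign property. A variant holds in every normed space under upper semicontinuity on polytopes and strict coercivity.

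The order two is optimal. Let $\varphi(x,y)=\theta(\|x-y\|)$, with θ continuous and nondecreasing, and consider φ-quasimonotone bifunctions that vanish on the diagonal, are upper semicontinuous in $x$, and are convex and lower semicontinuous in $y$. All such problems on a closed convex subset $K$ of a Banach space are solvable exactly when $K$ is compact, or $K$ is weakly compact and $\liminf_{t\downarrow0}\theta(t)/t^2=0$. For quadratic θ and norm continuous operators on weakly compact convex sets, we bound the infimum of the gap function by a measure of noncompactness.

*Keywords:* Equilibrium problems, φ-quasimonotonicity, upper sign property, weak compactness, variational inequalities, measure of noncompactness.

*Mathematics Subject Classification:* 49J40, 47J20, 90C33, 49J35

## 1. Introduction

Consider a nonempty convex subset $K$ of a real normed space $X$ and bifunctions $f,\varphi:K\times K\to\mathbb R$, with $\varphi\ge0$. We write $S(f,K)$ for the set of points $\bar x\in K$ solving

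$$EP(f,K):\qquad f(\bar x,y)\ge0,\quad\forall y\in K.$$

Following Ait Mansour, Elakri and Laghdir [1], $f$ is called *φ-quasimonotone* if $f(y,x)>0$ implies $f(x,y)\le\varphi(x,y)$. Equivalently,

$$f(x,y)>\varphi(x,y)\ \Longrightarrow\ f(y,x)\le0.\tag{1}$$

The choice $\varphi=0$ gives quasimonotonicity. The choice $\varphi(x,y)=\mu\|x-y\|^2$ gives the μ-relaxed quasimonotonicity studied by Bai and Hadjisavvas [3] and by Castellani and Giuli [7].

The existence theorem [1, Theorem 5.39] and its Minty counterpart for general φ, [1, Theorem 5.26], rest on an alternative due to Aussel and Hadjisavvas [2]. Either there is a local Minty solution, or the sets

$$F_\varphi(x)=\{y\in K: f(x,y)\le\varphi(x,y)\}$$

have the finite intersection property. In the second case, these sets must be closed in the topology that provides compactness.

For $\varphi=0$ the sets are convex, so the weak topology is available. This is the setting of [2], of Bianchi and Pini [4], and of the later work of Cotrina and García [8]. The abstract intersection results of Cotrina and Svensson [9] likewise need closedness and compactness in one topology. For $\varphi\neq0$, convexity is lost. Accordingly, [1] assumes either norm compactness or weak closedness of $F_\varphi(x)$ on weakly compact sets [1, Remark 5.41]. The first assumption excludes balls of infinite-dimensional spaces, and the second fails in very simple cases (Example 3.3).

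We show that neither is needed when φ is of order higher than two, in the sense of Definition 3.1. The following hypotheses will be used.

- $(\mathbb A_0)$ For each $x\in K$, $f(x,x)=0$ and $f(x,\cdot)$ is lower semicontinuous, quasiconvex and semistrictly quasiconvex.
- $(\mathbb A_1)$ $f$ is φ-quasimonotone.
- $(\mathbb A_2)$ Each $F_\varphi(x)$ is norm closed in $K$, and $f$ has the *φ-upper sign property*: if $f(x,y)<0$, then $f(z,x)>\varphi(z,x)$ for some $z\in\,]x,y[$.
- $(\mathbb A_3)$ For every polytope $\Pi\subset K$, the set $\{(x,y)\in\Pi\times\Pi:f(x,y)<0\}$ is open in $\Pi\times\Pi$.
- $(C)$ There is a weakly compact convex set $B\subset K$ such that each $x\in K\setminus B$ admits $y\in B$ with $f(x,y)\le0$.
- $(C')$ The same as $(C)$, with $f(x,y)<0$.

Hypothesis $(\mathbb A_2)$ is the regularity used in [1, 7], written for general φ. Hypothesis $(\mathbb A_3)$ is a finite-dimensional condition in the spirit of [5]. By (1), the coercivity condition $(C_1)$ of [1] implies $(C)$.

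Our results are as follows.

**(A)** Let $K$ be closed and separable in a Banach space, and let $f$ be continuous in $y$. Under $(\mathbb A_0)$, $(\mathbb A_1)$, $(\mathbb A_2)$ and $(C)$, a solution exists if φ is negligible or $B$ is norm compact (Theorem 5.4).

**(B)** In any normed space, $(\mathbb A_0)$, $(\mathbb A_1)$, $(\mathbb A_3)$, $(C')$ and negligibility give a solution (Theorem 5.5).

**(C)** For bifunctions convex in $y$, with the regularity stated in Theorem 6.2, we determine all pairs $(K,\theta)$ for which every $\theta(\|x-y\|)$-quasimonotone problem is solvable.

**(D)** For a norm continuous μ-relaxed quasimonotone operator on a weakly compact convex subset $K$ of a Banach space, the infimum of the gap function is at most $9\mu\,\alpha(K)\operatorname{diam}K$. Here α is the Kuratowski measure of noncompactness (Theorem 7.2).

The norm compact case of (A) is essentially the φ-quasimonotone part of [1, Theorem 5.39]. The new case is that of negligible φ. Compared with [1], (A) also assumes completeness, separability, and continuity and semistrict quasiconvexity in $y$. We do not treat properly φ-quasimonotone bifunctions that fail $(\mathbb A_1)$.

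The key step, Proposition 4.3, shows that descent directions propagate along segments when there is no solution. It may be viewed as a derivative-free counterpart, for discontinuous bifunctions, of the first-order criteria of Crouzeix and Ferland [10]. Local-to-global results for pseudomonotone operators can be found in [14].

## 2. Preliminaries

Topological terms refer to the norm unless stated otherwise. A polytope Π is the convex hull of a finite set, and $\operatorname{ri}\Pi$ is its relative interior. We call $w\in K$ a *descent point* of $x$ if $f(x,w)<0$.

Semistrict quasiconvexity of a function $g$ means that $g(w)<g(y)$ implies $g<g(y)$ on $]y,w[$. Thus $(\mathbb A_0)$ gives

$$f(x,y)\le0,\ f(x,w)<0\ \Longrightarrow\ f(x,(1-\lambda)y+\lambda w)<0\quad\forall\lambda\in\,]0,1].\tag{2}$$

In particular, if $w$ is a descent point of $x$, so is every point of $]x,w]$. Hence the local and global upper sign properties coincide. Since $f(x,x)=0$, (2) also yields

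$$x\in\,]y,w[,\ f(x,w)<0\ \Longrightarrow\ f(x,y)>0.\tag{3}$$

We use the Fan–Browder theorem in the following form.

**Theorem 2.1.** ([6]) *Let $M$ be a nonempty compact convex subset of a Hausdorff topological vector space $Y$, and let $P:M\rightrightarrows Y$. Suppose that each point of $M$ has a neighborhood $U$ in $M$ such that $M\cap\bigcap_{x\in U}P(x)\ne\emptyset$. Then $x\in\operatorname{co}P(x)$ for some $x\in M$.*

The next lemma is the argument of [2]; see also [1, Proposition 5.23]. Put
$$P_0(x)=\{y\in K:f(y,x)>\varphi(y,x)\}.$$

**Lemma 2.2.** *Under $(\mathbb A_0)$, $(\mathbb A_1)$ and $(\mathbb A_2)$, if $x\in\operatorname{co}P_0(x)$, then $x\in S(f,K)$.*

*Proof.* Let $x\in\operatorname{co}\{y_1,\dots,y_k\}$ with $y_i\in P_0(x)$. For $z\in K$ near $x$ we have $z\notin F_\varphi(y_i)$, so $f(z,y_i)\le0$ by (1). Quasiconvexity gives $f(z,x)\le0\le\varphi(z,x)$. A descent point of $x$ could be taken arbitrarily near $x$, and would then contradict the upper sign property. □

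A *gauge* is a continuous nondecreasing function $\theta:[0,\infty[\,\to[0,\infty[$. We write $\varphi_\theta(x,y)=\theta(\|x-y\|)$. For $T:K\rightrightarrows X^*$, we set $f_T(x,y)=\sup_{x^*\in T(x)}\langle x^*,y-x\rangle$.

**Lemma 2.3.** *Let $X$ be a Banach space. Let $T$ have nonempty weak-\* compact values and be weak-\* upper semicontinuous on the segments of $K$. Let θ be a gauge with $\liminf_{t\downarrow0}\theta(t)/t=0$. Then $f_T$ is convex and continuous in $y$, and satisfies $(\mathbb A_0)$ and $(\mathbb A_2)$ with $\varphi=\varphi_\theta$.*

*Proof.* The values of $T$ are bounded, so only the upper sign property needs proof. Let $f_T(x,y)<0$ and $z_t=x+t(y-x)$. There is $\kappa>0$ such that $\langle z^*,y-x\rangle<-\kappa$ for all small $t>0$ and all $z^*\in T(z_t)$. Then $f_T(z_t,x)\ge\kappa t>\theta(t\|y-x\|)$ for a suitable small $t$. □

## 3. Negligible relaxation terms

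**Definition 3.1.** Let $m(x,r)=\sup\{\varphi(x,y):y\in K,\ \|y-x\|\le r\}$. We say that φ is

- *subquadratic* if $\liminf_{r\downarrow0}m(x,r)/r^2=0$ for every $x\in K$;
- *negligible* (for $f$) if, whenever $f(x,w)<0$ and $\varepsilon>0$, there are arbitrarily small $r>0$ such that, for all $y\in K$,

$$\|y-x\|\le r,\ \ f(x,y)\le\varphi(x,y)\ \Longrightarrow\ f\big(x,(1-\varepsilon r^2)y+\varepsilon r^2w\big)<0.\tag{4}$$

Neither condition asks for uniformity in $x$, and neither restricts $\varphi(x,y)$ for $y$ away from $x$.

Recall from [1] that a function $g$ is *ψ-quasiconvex* if
$$g((1-\lambda)y+\lambda w)\le\max\{g(y),g(w)\}-\lambda(1-\lambda)\psi(y,w)$$
for all $y,w\in K$ and $\lambda\in[0,1]$. Strong quasiconvexity is the case $\psi(y,w)=\kappa\|y-w\|^2$ with $\kappa>0$.

**Proposition 3.2.** *Under $(\mathbb A_0)$, φ is negligible in each of the following cases:*

(i) *for each $x$, $\varphi(x,\cdot)$ vanishes near $x$;*

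(ii) *φ is subquadratic and each $f(x,\cdot)$ is convex;*

(iii) *φ is subquadratic and each $f(x,\cdot)$ is ψ-quasiconvex, where ψ is continuous and positive off the diagonal.*

*Proof.* Case (i) follows from (2). Put $\lambda=\varepsilon r^2$, and let $y$ satisfy the premise of (4). In case (ii),
$$f(x,(1-\lambda)y+\lambda w)\le m(x,r)-\lambda|f(x,w)|.$$
In case (iii) we have $w\ne x$, and for small $r$ the same value is at most $m(x,r)-\lambda\psi(x,w)/2$. Both bounds are negative for suitable arbitrarily small $r$. □

For *monotonicity* of operators, a relaxation term $\|x-y\|^p$ with $p>2$ disappears when segments are subdivided. This well-known fact has no analogue for quasimonotonicity.

**Example 3.3.** Let $K$ be the closed unit ball of $\ell^2$, and let $T(x)=-x_1^3e_1$, so that $f_T(x,y)=x_1^3(x_1-y_1)$. If $f_T(x,y)$ and $f_T(y,x)$ are both positive, then $x_1y_1<0$, and both are at most $\|x-y\|^4$. Thus $f_T$ is φ-quasimonotone for the negligible term $\varphi(x,y)=\|x-y\|^4$. It is not quasimonotone, as the pair $e_1,-e_1$ shows.

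Moreover, $F_\varphi(e_1/2)$ contains the points $e_1/4+e_n/2$, $n\ge2$, but not their weak limit $e_1/4$.

## 4. Descent directions

Throughout this section, $(\mathbb A_0)$ and $(\mathbb A_1)$ are in force.

### 4.1. An openness property

**Definition 4.1.** We say that $f$ has *property* $(O)$ if there is $c\in K$ such that:

- $(O_1)$ if $f(x,w)<0$ and $a\in K$, then $f(x,(1-\sigma)w+\sigma a)<0$ for all small $\sigma>0$;
- $(O_2)$ if $\Pi\subset K$ is a polytope containing $c$, and $x\in\Pi$, $w\in\operatorname{ri}\Pi$ satisfy $f(x,w)<0$, then there is $p\in\,]x,w]$ such that $f<0$ on a neighborhood of $(x,p)$ in $\Pi\times\Pi$.

By $(O_1)$, a descent point in Π can be moved into $\operatorname{ri}\Pi$. So, for every polytope Π with $c\in\Pi\subset K$, property $(O)$ implies:

$$\begin{gathered}\text{if } x\in\Pi \text{ has a descent point in }\Pi,\text{ there is }p\in\operatorname{ri}\Pi\\ \text{such that } f(\cdot,p)<0\text{ on a neighborhood of }x\text{ in }\Pi.\end{gathered}\tag{5}$$

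Clearly $(\mathbb A_3)$ implies $(O)$, with any $c$ and with $p=w$. We next derive $(O)$ from the upper sign property. The choice of $c$ is inspired by the inner points of Hadjisavvas and Schaible [12]. The category argument follows the pattern of the usual proof that monotone operators are locally bounded.

**Proposition 4.2.** *Let $K$ be closed and separable in a Banach space, and let each $f(x,\cdot)$ be continuous. If $(\mathbb A_2)$ holds and $S(f,K)=\emptyset$, then $f$ has property $(O)$.*

*Proof.* Continuity gives $(O_1)$. We prove $(O_2)$ in three steps.

*Step 1: an auxiliary Banach space.* Let $(w_j)$ be dense in $K$. Choose $\gamma_j>0$ with $\sum\gamma_j=1$ and $\sum\gamma_j\|w_j\|<\infty$, and put $c=\sum\gamma_jw_j\in K$. Define a bounded linear map $L:\ell^\infty\to X$ by
$$L\beta=\tfrac12\sum_j\beta_j\gamma_j(w_j-c)=\sum_j\tfrac12(1+\beta_j)\gamma_j(w_j-c).$$
The range of $L$ contains every $w_j-c$. The second expression shows that $c+L\beta\in K$ when $\|\beta\|_\infty\le1$.

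Let $\Pi,x,w$ be as in $(O_2)$, and let $E=\operatorname{span}(\Pi-\Pi)$. Give $Z=E\times\ell^\infty$ the sum norm, and put $\Lambda(e,\beta)=e+L\beta$. Write $w=(1-\sigma)w'+\sigma c$ with $w'\in\operatorname{ri}\Pi$ and $\sigma\in\,]0,1[$. Then
$$w+\Lambda(e,\beta)=(1-\sigma)\Big(w'+\frac e{1-\sigma}\Big)+\sigma\Big(c+\frac{L\beta}{\sigma}\Big).$$
Hence there is an open ball $W$ centered at $0$ in $Z$ such that $w+\Lambda\zeta$ lies in $K$ and is a descent point of $x$ for all $\zeta\in W$.

*Step 2: Baire's theorem.* The sets
$$Q_n=\{y\in K: f(x',y)\le0\text{ for all }x'\in K\text{ with }\|x'-x\|<1/n\}$$
are closed, convex and increasing in $n$.

Let $y$ be a descent point of $x$. By $(\mathbb A_2)$, there is $z\in\,]x,y[$ such that $x$ lies outside the closed set $F_\varphi(z)$. By (1), $z$ belongs to some $Q_n$. Repeating this with $z$ in place of $y$, we see that some $Q_n$ contains a nondegenerate subsegment of $]x,y[$. Thus $x+q(y-x)\in Q_n$ for some $n$ and some rational $q\in\,]0,1[$.

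Consequently, $W$ is covered by the countably many relatively closed sets
$$W_{n,q}=\{\zeta\in W:x+q(w+\Lambda\zeta-x)\in Q_n\}.$$
One of them, $W_{n,q}$, contains a ball centered at some $\zeta_0$. After increasing $n$, we also have $-\zeta_0\in W_{n,t}$ for some $t\in\,]0,1[$. Average the corresponding points of $Q_n$ with weights $t/(q+t)$ and $q/(q+t)$. This gives $\rho>0$ such that
$$p+\Lambda\zeta\in Q_n\quad\text{for }\|\zeta\|<\rho,\qquad\text{where } p=x+\frac{2qt}{q+t}(w-x)\in\,]x,w[.\tag{6}$$

*Step 3: strict inequality.* Let $x',y'\in\Pi$ satisfy $\|x'-x\|<1/n$ and $\|y'-p\|<\rho$. Since $x'\notin S(f,K)$, some $w_j$ is a descent point of $x'$. Also
$$w_j-y'=(c-y')+(w_j-c)\in\Lambda(Z).$$
By (6), $y''=y'-\kappa(w_j-y')$ belongs to $Q_n$ for small $\kappa>0$, so $f(x',y'')\le0$. Since $y'=(y''+\kappa w_j)/(1+\kappa)$, (2) gives $f(x',y')<0$. □

### 4.2. Propagation along segments

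Assume $(O)$. Let $\Pi\subset K$ be a polytope containing $c$, and let $E=\operatorname{span}(\Pi-\Pi)$. For $x\in\operatorname{ri}\Pi$, put
$$D(x)=\{d\in E:\ x+td\in\Pi\text{ and }f(x,x+td)<0\text{ for some }t>0\}.$$
By (2), "for some $t>0$" may be replaced by "for all small $t>0$". Hence $D(x)$ is convex and stable under multiplication by positive scalars, and $0\notin D(x)$. By $(O_2)$, the graph of $D$ is open in $\operatorname{ri}\Pi\times E$.

The next proof uses a maximality argument of the kind familiar from Nagumo's viability theorem.

**Proposition 4.3.** *Assume that $(O)$ holds and φ is negligible. Let $N$ be a relatively open subset of $\operatorname{ri}\Pi$, each point of which has a descent point in Π. If $[a,a+v]\subset N$ and $v\in D(a+v)$, then $v\in D(a)$.*

*Proof.* Suppose that $v\notin D(a)$. Take $\delta>0$ so small that $N$ contains the closed δ-neighborhood of $[a,a+v]$ in $\operatorname{aff}\Pi$. Let Γ be the set of triples $(s,x,d)\in[0,1]\times\operatorname{aff}\Pi\times E$ such that
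$$\|x-a-sv\|\le\delta s,\qquad\|d-v\|\le\delta s,\qquad d\notin D(x).$$
This set contains $(0,a,v)$, and it is compact because $D$ has open graph. Choose $(s,x,d)\in\Gamma$ with $s$ maximal. We claim that $s=1$.

Assume $s<1$. Let $w\in\Pi$ be a descent point of $x$. Put $u=w-x$ and $R=\|d\|+1$, and fix $\varepsilon>0$ with $\varepsilon R^2\|u\|\le\delta$. For a small $r>0$ satisfying (4), set
$$\lambda=\varepsilon r^2,\quad h=\frac rR,\quad h'=\frac h{1-\lambda},\quad d'=d-\frac\lambda hu,\quad y=x+h'd',\quad s'=s+h'.$$
As $r\to0$, we have $d'\to d$ and $\|y-x\|/r\to\|d\|/R<1$. We may therefore assume that $y\in\operatorname{ri}\Pi$, $\|y-x\|\le r$ and $s'\le1$.

By construction, $(1-\lambda)y+\lambda w=x+hd$. This point of Π is not a descent point of $x$, because $d\notin D(x)$. So (4) forces $f(x,y)>\varphi(x,y)$, and (1) gives $f(y,x)\le0$. Applying (3) at $y$, we obtain $d'\notin D(y)$.

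Furthermore,
$$\|d'-v\|\le\delta s+\varepsilon R^2h\|u\|\le\delta s',$$
$$\|y-a-s'v\|\le\delta s+h'\|d'-v\|\le\delta s'.$$
Thus $(s',y,d')\in\Gamma$, which contradicts the maximality of $s$.

We have found $(x,d)$ with $\|x-(a+v)\|\le\delta$, $\|d-v\|\le\delta$ and $d\notin D(x)$. Since δ is arbitrarily small and $D$ has open graph, $v\notin D(a+v)$. □

## 5. Existence theorems for $EP(f,K)$

We replace $P_0$ by a map suited to the weak topology. For $x\in K$, let $P(x)$ be the set of $y\in K$ for which there is $s\in\,]0,1[$ such that

$$f(z,y)\le0\quad\text{for all }z\text{ in a norm neighborhood of }y+s(x-y)\text{ in }K.\tag{7}$$

In the next two lemmas we assume $(\mathbb A_0)$, $(\mathbb A_1)$, $(O)$, and that φ is negligible.

**Lemma 5.1.** *Let $f(\bar x,w)<0$ and let $A\subset K$ be nonempty and bounded. There exist $y\in\operatorname{co}\{\bar x,w,c\}$ with $\|y-\bar x\|\le1$ and a weak neighborhood $U$ of $\bar x$ in $K$ such that $y\in P(x)$ for all $x\in U\cap A$.*

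*Proof.* Apply (5) in $\operatorname{co}\{\bar x,w,c\}$. We obtain a point $p$ of this polytope and $t\in\,]0,1[$ such that $y=\bar x+t(p-\bar x)$ satisfies $f(y,p)<0$ and $\|y-\bar x\|\le1$.

Fix $R>\sup_{x\in A}\|x-y\|$. Choose $r$ as in (4) for the pair $(y,p)$ and $\varepsilon=1$, and put $\lambda=r^2$ and $s=r/R$. We take $r$ so small that $\lambda<1$, $s<1$ and
$$\kappa:=(1-\lambda)st-\lambda(1-t)>0.$$
The set
$$V=\{z\in K:f(y,(1-\lambda)z+\lambda p)>0\}$$
is weakly open in $K$, since its complement in $K$ is convex and relatively closed.

For $\bar z=y+s(\bar x-y)$ we have $(1-\lambda)\bar z+\lambda p=y-\kappa(p-\bar x)$. The point $y$ lies strictly between this point and $p$, so $\bar z\in V$ by (3). Hence
$$U=\{x\in K:y+s(x-y)\in V\}$$
is a weak neighborhood of $\bar x$ in $K$.

For $x\in U\cap A$, the point $y+s(x-y)$ belongs to the relatively norm open set $\{z\in V:\|z-y\|<r\}$. On that set, (4) gives $f(y,z)>\varphi(y,z)$, and so $f(z,y)\le0$ by (1). This is (7). □

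**Lemma 5.2.** *If $S(f,K)=\emptyset$, then $x\notin\operatorname{co}P(x)$ for every $x\in K$.*

*Proof.* Suppose that $x=\sum_{i=1}^k\alpha_iy_i$ is a convex combination of points $y_i\in P(x)$. Let $s_i$ be as in (7), and put $z_i=y_i+s_i(x-y_i)$ and $\Pi_0=\operatorname{co}\{y_1,\dots,y_k\}$.

Each $z\in\Pi_0$ has a descent point $w$. By (5) in $\operatorname{co}(\Pi_0\cup\{c,w\})$, all points of $\Pi_0$ near $z$ have a common descent point. By compactness, there is a polytope $\Pi\subset K$ containing $\Pi_0\cup\{c\}$ in which every point of $\Pi_0$ has a descent point.

Now apply (5) in Π at every point of $\Pi_0$. We obtain a relatively open set $N_0\subset\Pi$ containing $\Pi_0$, each point of which has a descent point in Π. We also obtain $p_i\in\operatorname{ri}\Pi$ with $f(\cdot,p_i)<0$ near $z_i$ in Π.

For $\eta\in\,]0,1[$, put
$$y_i'=(1-\eta)y_i+\eta p_i,\qquad x'=\sum_i\alpha_iy_i',\qquad z_i'=y_i'+s_i(x'-y_i').$$
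For small η, the set $\operatorname{co}\{y'_1,\dots,y'_k\}$ lies in $N=N_0\cap\operatorname{ri}\Pi$. Moreover, $f(z_i',p_i)<0$, and $f(z_i',y_i)\le0$ by (7). Then (2) gives $f(z_i',y_i')<0$, so $y_i'-z_i'\in D(z_i')$.

Both $y_i'-z_i'$ and $z_i'-x'$ are positive multiples of $y_i'-x'$. Proposition 4.3, applied to $[x',z_i']$, therefore yields $y_i'-x'\in D(x')$ for all $i$. By convexity,
$$0=\sum_i\alpha_i(y_i'-x')\in D(x'),$$
which is impossible. □

**Proposition 5.3.** *If $(\mathbb A_0)$, $(\mathbb A_1)$, $(O)$ and $(C')$ hold and φ is negligible, then $S(f,K)\ne\emptyset$.*

*Proof.* Suppose that $S(f,K)=\emptyset$. Replacing $B$ by $\operatorname{co}(B\cup\{c\})$, we may assume $c\in B$. The set $A=\{x\in K:\operatorname{dist}(x,B)\le1\}$ is bounded and convex.

By Lemma 5.1, $B$ is covered by finitely many weakly open subsets $U_1,\dots,U_k$ of $K$, with points $y_i\in A$ such that $y_i\in P(x)$ for $x\in U_i\cap A$. The set $M=\operatorname{co}(B\cup\{y_1,\dots,y_k\})$ is weakly compact and contained in $A$.

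The hypothesis of Theorem 2.1, for $M$ with the weak topology, holds at the points of $B$ by construction. A point $\bar x\in M\setminus B$ has a descent point $w\in B$, and $\operatorname{co}\{\bar x,w,c\}\subset M$. By Lemma 5.1, the hypothesis holds at $\bar x$ too. Thus $x\in\operatorname{co}P(x)$ for some $x\in M$, contradicting Lemma 5.2. □

We can now state the main result.

**Theorem 5.4.** *Let $K$ be a nonempty separable closed convex subset of a Banach space, and let each $f(x,\cdot)$ be continuous. Assume $(\mathbb A_0)$, $(\mathbb A_1)$, $(\mathbb A_2)$ and $(C)$. Then $S(f,K)\neq\emptyset$ in each of the following cases:*

(i) *φ is negligible; in particular, φ is subquadratic and $f$ is convex or strongly quasiconvex in $y$;*

(ii) *the set $B$ in $(C)$ is norm compact.*

*Proof.* Suppose that $S(f,K)=\emptyset$. We first strengthen $(C)$ to $(C')$. Let $(w_j)$ be dense in $K$, and choose $\eta_j\in\,]0,1[$ with $\eta_j(1+\|w_j\|)\to0$. Put
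$$B_1=B\cup\bigcup_j\big((1-\eta_j)B+\eta_jw_j\big),\qquad B'=\overline{\operatorname{co}}\,B_1\subset K.$$
Every sequence in $B_1$ has a subsequence that lies in one member of the union or whose distance to $B$ tends to zero. By the theorems of Eberlein–Šmulian and Krein, $B'$ is weakly compact. In case (ii) it is norm compact, by Mazur's theorem.

For $x\in K\setminus B'$, choose $y\in B$ with $f(x,y)\le0$, and $j$ with $f(x,w_j)<0$. By (2), $(1-\eta_j)y+\eta_jw_j\in B'$ is a descent point of $x$. So $(C')$ holds with $B'$.

*Case (i).* Proposition 4.2 gives $(O)$, and Proposition 5.3 gives a contradiction. The particular cases come from Proposition 3.2.

*Case (ii).* If $f(\bar x,w)<0$, then $(\mathbb A_2)$ provides $y\in\,]\bar x,w[$ with $y\in P_0(x)$ for all $x$ in a norm open neighborhood of $\bar x$. Cover $B'$ by finitely many such neighborhoods, with corresponding points $y_1,\dots,y_k$. As in Proposition 5.3, Theorem 2.1 applies to $P_0$ on the norm compact set $\operatorname{co}(B'\cup\{y_1,\dots,y_k\})$. Lemma 2.2 then produces a solution, a contradiction. □

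Completeness and separability can be dispensed with under $(\mathbb A_3)$.

**Theorem 5.5.** *Let $K$ be a nonempty convex subset of a normed space. If $(\mathbb A_0)$, $(\mathbb A_1)$, $(\mathbb A_3)$ and $(C')$ hold and φ is negligible, then $\emptyset\ne S(f,K)\subset B$.*

*Proof.* Since $(\mathbb A_3)$ implies $(O)$, Proposition 5.3 applies. The inclusion follows from $(C')$. □

**Remark 5.6.** Hypothesis $(\mathbb A_3)$ holds if each $f(x,\cdot)$ is convex and each $f(\cdot,y)$ is upper semicontinuous on polytopes. Indeed, let $x,y\in\Pi$ with $f(x,y)<0$. For $\lambda\in\,]0,1[$, the set $(1-\lambda)y+\lambda\Pi$ is a neighborhood of $y$ in Π. On it,
$$f(x',\cdot)\le(1-\lambda)f(x',y)+\lambda\max_vf(x',v),$$
where $v$ runs over the vertices of Π. For a fixed small λ, this bound is negative for all $x'\in\Pi$ near $x$.

## 6. Optimality of the quadratic threshold

Lin and Sternfeld [15] proved that every noncompact closed convex subset $K$ of a Banach space admits a Lipschitz map $g:K\to K$ with $\inf_{x\in K}\|x-g(x)\|>0$. A routine construction turns this map into an operator.

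**Lemma 6.1.** *On such a set $K$ there is a 1-Lipschitz operator $T:K\to X^*$ with $S(f_T,K)=\emptyset$.*

*Proof.* The relatively open sets $\{z\in K:\langle x^*,z-g(z)\rangle>0\}$, where $\|x^*\|=1$, cover $K$. By Stone's theorem, this cover has an open refinement $\bigcup_{n\ge1}\mathcal V_n$ in which each family $\mathcal V_n$ is pairwise disjoint. For $V\in\mathcal V_n$, choose a unit functional $x_V^*$ with $\langle x^*_V,z-g(z)\rangle>0$ on $V$.

Put $T_n(z)=\min\{1,\operatorname{dist}(z,K\setminus V)\}\,x_V^*$ if $z\in V\in\mathcal V_n$, and $T_n(z)=0$ otherwise. Each $T_n$ is 2-Lipschitz and bounded by 1. Hence $T=\sum_n2^{-n-1}T_n$ is 1-Lipschitz, and $\langle T(z),g(z)-z\rangle<0$ for every $z\in K$. □

**Theorem 6.2.** *Let $K$ be a nonempty closed convex subset of a Banach space, and let θ be a gauge. The following assertions are equivalent.*

(a) *Either $K$ is norm compact, or $K$ is weakly compact and $\liminf_{t\downarrow0}\theta(t)/t^2=0$.*

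(b) *$S(f,K)\neq\emptyset$ for every $\varphi_\theta$-quasimonotone $f$ that vanishes on the diagonal, is upper semicontinuous in $x$, and is convex and lower semicontinuous in $y$.*

(c) *$S(f_T,K)\neq\emptyset$ for every Lipschitz $T:K\to X^*$ satisfying $\langle T(x)-T(y),x-y\rangle\ge-\theta(\|x-y\|)$ for all $x,y\in K$.*

*If $K$ is separable and $\liminf_{t\downarrow0}\theta(t)/t=0$, they are also equivalent to:*

(d) *$S(f,K)\neq\emptyset$ for every $\varphi_\theta$-quasimonotone $f$ that vanishes on the diagonal, is convex and continuous in $y$, and has the $\varphi_\theta$-upper sign property.*

*Proof.* (a)⇒(b). For compact $K$, apply Ky Fan's inequality [11]: on a compact convex set, a bifunction that vanishes on the diagonal, is upper semicontinuous in $x$ and is quasiconvex in $y$ has an equilibrium. Otherwise $\varphi_\theta$ is subquadratic, since $m(x,r)\le\theta(r)$. By Proposition 3.2 and Remark 5.6, Theorem 5.5 applies with $B=K$.

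(b)⇒(c). The bifunction $f_T$ is continuous and affine in $y$. It is $\varphi_\theta$-quasimonotone because $f_T(x,y)+f_T(y,x)\le\theta(\|x-y\|)$.

(c)⇒(a). Constant operators show that every element of $X^*$ attains its infimum on $K$. By the uniform boundedness principle and James' theorem [13], $K$ is weakly compact. Suppose that $K$ is not norm compact and $\liminf_{t\downarrow0}\theta(t)/t^2>0$. Since θ is nondecreasing, $\theta(t)\ge\mu t^2$ on $[0,\operatorname{diam}K]$ for some $\mu>0$. With $T$ from Lemma 6.1, the operator $\mu T$ contradicts (c).

Finally, (a)⇒(d) is Theorem 5.4 with $B=K$, and (d)⇒(c) follows from Lemma 2.3. □

**Remark 6.3.** Let $K$ be weakly compact, convex and not norm compact, and let $T$ be as in Lemma 6.1.

(1) For every $\mu>0$, the bifunction $f_{\mu T}$ satisfies $(\mathbb A_0)$–$(\mathbb A_3)$ and $(C')$ with $\varphi(x,y)=\mu\|x-y\|^2$, and it has no equilibrium. By Lemma 2.2, $x\notin\operatorname{co}P_0(x)$ for all $x$, so it is also properly φ-quasimonotone. Thus, when $\mu>0$, weak compactness alone cannot replace norm compactness in [1, Theorem 5.39].

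(2) The bifunction $(f_T)^3$ satisfies the same hypotheses with the subquadratic term $\|x-y\|^6$, and it has no equilibrium either. For general semistrictly quasiconvex bifunctions, "negligible" therefore cannot be replaced by "subquadratic" in Theorems 5.4 and 5.5.

## 7. Variational inequalities

**Corollary 7.1.** *Let $K$ be a nonempty separable closed convex subset of a Banach space. Let $T:K\rightrightarrows X^*$ have nonempty convex weak-\* compact values and be weak-\* upper semicontinuous on segments. Let θ be a gauge with $\liminf_{t\downarrow0}\theta(t)/t^2=0$, for example $\theta(t)=\mu t^p$ with $\mu\ge0$ and $p>2$. Assume that, for all $x,y\in K$, $x^*\in T(x)$ and $y^*\in T(y)$,*
$$\langle x^*,y-x\rangle>0\ \Longrightarrow\ \langle y^*,x-y\rangle\le\theta(\|x-y\|).$$
*If $f_T$ satisfies $(C)$, in particular if $K$ is weakly compact, then there are $\bar x\in K$ and $\bar x^*\in T(\bar x)$ such that $\langle\bar x^*,y-\bar x\rangle\ge0$ for all $y\in K$.*

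*Proof.* Lemma 2.3 and Theorem 5.4(i) give $\bar x\in S(f_T,K)$. Sion's minimax theorem on $T(\bar x)\times K$ then gives $\bar x^*$. □

For $p=2$ exact solutions may be missing, but the failure can be measured. For single-valued $T$ and a nonempty bounded set $M\subset K$, put
$$G(M)=\inf_{x\in M}\ \sup_{y\in M}\ \langle T(x),x-y\rangle\ \ge0.$$
Let $\alpha(K)$ be the infimum of the numbers $a>0$ such that $K$ is covered by finitely many sets of diameter at most $a$.

**Theorem 7.2.** *Let $K$ be a nonempty weakly compact convex subset of a Banach space, and let $T:K\to X^*$ be norm-to-norm continuous. If $f_T$ is φ-quasimonotone with $\varphi(x,y)=\mu\|x-y\|^2$, then*
$$G(K)\le9\mu\,\alpha(K)\operatorname{diam}K.$$

*Proof.* We may assume that $\Delta=\operatorname{diam}K>0$. Fix $a\in\,]\alpha(K),2\Delta[$ and put $t=a/(2\Delta)$.

Let $M\subset K$ be a translate of $\tau K$, where $0<\tau\le1$, and suppose that $G(M)>0$. We claim that some $\bar x\in M$ satisfies
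$$\langle T(y),\bar x-y\rangle\le\mu(\|\bar x-y\|+\tau a)^2\qquad\forall y\in M.\tag{8}$$
Suppose instead that each $\bar x\in M$ admits a point $y$ violating (8). Cover $M$ by finitely many closed convex sets of diameter at most $\tau a$. Removing those that miss $\bar x$ leaves a weak neighborhood of $\bar x$ in $M$ on which $\|x-\bar x\|\le\tau a$. On a smaller weak neighborhood we have $\langle T(y),x-y\rangle>\mu\|x-y\|^2$, that is, $y\in P_0(x)$. Theorem 2.1 and Lemmas 2.2 and 2.3, applied on $M$, give $G(M)=0$. This contradiction proves the claim.

Put $M'=(1-t)\bar x+tM\subset M$. For $y\in M'$ and $w\in M$, (8) gives
$$\langle T(y),y-(1-t)\bar x-tw\rangle\ge t\langle T(y),y-w\rangle-\mu\tau^2(t\Delta+a)^2.$$
Since $(t\Delta+a)^2/t=\frac92a\Delta$, it follows that
$$\frac{G(M')}{t\tau}\ge\frac{G(M)}\tau-\frac92\mu a\Delta\,\tau.\tag{9}$$

Suppose that $\kappa:=G(K)-\frac92\mu a\Delta/(1-t)$ is positive. Iterating (9) from $M_0=K$, we obtain nested translates $M_n$ of $t^nK$ with $G(M_n)\ge\kappa t^n$. They shrink to a point $x_\infty$. Let $x_n$ minimize $\langle T(x_\infty),\cdot\rangle$ on $M_n$. Then
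$$G(M_n)\le\|T(x_n)-T(x_\infty)\|\,t^n\Delta=o(t^n),$$
a contradiction. Hence $G(K)\le\frac92\mu a\Delta/(1-t)$. Now let $a\downarrow\alpha(K)$ and use $\alpha(K)\le\Delta$. □

**Remark 7.3.** The linear dependence on μ is optimal. Let $K$ be the closed unit ball of $\ell^2$, and let $g:K\to K$ be $l$-Lipschitz with $\|x-g(x)\|\ge\delta>0$, as in [15]. Then $T=\mu(I-g)/(1+l)$ is μ-Lipschitz, so it satisfies the hypotheses of Theorem 7.2, and $G(K)\ge\mu\delta^2/(1+l)$.

## 8. Conclusion

Under the hypotheses of Theorem 5.4 or Theorem 5.5, a negligible relaxation term allows weak compactness in the existence theory of [1], with no weak closedness assumption on the sets $F_\varphi(x)$. For the convex classes of Theorem 6.2, the condition $\liminf_{t\downarrow0}\theta(t)/t^2=0$ is necessary and sufficient on every weakly compact convex set that is not norm compact.

We do not know whether separability can be removed from Theorem 5.4(i) without assuming $(\mathbb A_3)$. The corresponding question for quasi-equilibrium problems has not been addressed here.
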